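# A Short Proof of Two Theorems on Projections and Intersections of Nested Affine Spaces in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a decreasing sequence of closed affine spaces in a real Hilbert space have non-empty intersection. Schochetman, Smith and Tsui gave two conditions under which an orthogonal projection commutes with this intersection. We give short proofs of both, with no use of the weak topology. The first condition, on sums of subspaces, is shown by an algebraic argument to be necessary and sufficient, without their closure assumption. The second, that certain cosines be bounded away from one, is shown to be sufficient by the Pythagorean theorem and the completion of a square. We also show that the second condition is not necessary, and we modify it so that it becomes necessary and sufficient when the relevant sums are closed. Finally, under the cosine condition and the standing assumptions of their linear quadratic application, the minimum norm optimal solutions of the truncated problems converge to an optimal solution of the full problem.

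## 1 Introduction and Problem Formulation

Let $K$ be a closed subspace of a real Hilbert space $H$, and let $P$ be the orthogonal projection of $H$ onto $K^\perp$. Let $F_1\supseteq F_2\supseteq\cdots$ be closed affine spaces in $H$, and put $F=\cap_j F_j$.

• Assume throughout that $F$ is non-empty.

Fix $z\in F$. The subspaces parallel to $F_j$ and $F$ are then $N_j=F_j-z$ and $N=F-z$. Thus the $N_j$ decrease, and their intersection is $N$. The problem is to decide when

$$P(F)=\cap_j P(F_j).\tag{1}$$

On subtracting $Pz$, this becomes the equivalent equation

$$P(N)=\cap_j P(N_j).\tag{2}$$

In both equations the inclusion $\subseteq$ is trivial.

For a closed subspace $M$, the cosine $c(K,M)$ of the Friedrichs angle [2] is the least $c\ge 0$ such that

$$|\langle k,y\rangle|\le c\,\|k\|\,\|y\|$$

whenever $k\in K$ and $y\in M$ are both orthogonal to $K\cap M$.

Schochetman, Smith and Tsui [5] prove two main theorems. Their Theorem 2.4 says that, if the sums $K+N_j$ are eventually closed, then (1) is equivalent to $K+N=\cap_j(K+N_j)$. Their Theorem 2.7 says that (1) holds if $\sup_j c(K,N_j)<1$.

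Their proofs are the only earlier ones known to us. Both carry along a bounded sequence of base points $z_j\in F_j$. The first takes a weak limit of these points and uses the weak closedness of $K+N_j$ and $P(F_j)$. The second bounds a sequence of preimages through several orthogonal decompositions and a trigonometric estimate. It then appeals to weak compactness and to the weak continuity of $P$.

We keep from [5] the idea of using the angle to bound preimages. The simplification comes from fixing one base point and observing that the sets of preimages of a given vector are themselves nested affine spaces. Their minimum norm elements, once bounded, form a Cauchy sequence. The only result we quote for the two main theorems is the projection theorem:

*A non-empty closed affine space has a unique element of minimum norm, and this is its only element orthogonal to the parallel subspace.*

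The individual ingredients are standard. Lemma 2.1 is the affine case of the textbook argument for nested closed convex sets; in [5], convergence of minimum norm elements is quoted from Semple [6]. The relation between the cosine and a lower bound for $P$ is also known. Bauschke, Khan and Moursi [1] use it, with the identity $P^{-1}(P(M))=K+M$, to avoid weak subsequences in characterizing when a single sum $K+M$ is closed. Related angle criteria for least squares projection methods appear in [3, 4].

In section 2, we first prove the two main theorems (Theorems 2.2 and 2.3). We then settle the question, left open in [5], of whether the second has a converse (Example 2.6 and Theorem 2.7).

In section 3, we recover the linear quadratic application of [5]. Under the cosine condition, we also obtain the convergent selection of optimal solutions asked for at the end of that paper (Theorem 3.1).

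## 2 Main Results

One preliminary fact is needed.

**Lemma 2.1** *Let $C_1\supseteq C_2\supseteq\cdots$ be non-empty closed affine spaces in a real Hilbert space, with minimum norm elements $y_j$. If the $y_j$ are bounded, then $\cap_jC_j$ is non-empty, and the $y_j$ converge in norm to its minimum norm element.*

**Proof** For $i\ge j$, both $y_i$ and $y_j$ lie in $C_j$. Hence $y_j\perp y_i-y_j$, and

$$\|y_i-y_j\|^2=\|y_i\|^2-\|y_j\|^2 .$$

The bounded sequence $\|y_j\|^2$ is therefore non-decreasing, so it converges, and the same identity shows that $\{y_j\}$ is Cauchy. Its limit $y$ lies in every $C_j$. Any $u\in\cap_jC_j$ satisfies $\|u\|\ge\|y_j\|$ for all $j$, so $\|u\|\ge\|y\|$. QED

The first theorem is Theorem 2.4 of [5], with the closure assumption removed.

**Theorem 2.2** *We have $P(F)=\cap_jP(F_j)$ if and only if $K+N=\cap_j(K+N_j)$.*

**Proof** Since $P$ maps onto $K^\perp$, two subsets of $K^\perp$ are equal exactly when their inverse images under $P$ are equal. Inverse images commute with intersections, and $P^{-1}(P(S))=K+S$ for every $S\subseteq H$. Hence the inverse images of the two sides of (2) are $K+N$ and $\cap_j(K+N_j)$. QED

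The second theorem is Theorem 2.7 of [5].

**Theorem 2.3** *If $c(K,N_j)\le\alpha<1$ for all $j$, then $P(F)=\cap_jP(F_j)$.*

**Proof** We prove (2). Let $x\in\cap_jP(N_j)$. The sets

$$C_j=\{y\in N_j: Py=x\}$$

are non-empty, closed, affine and decreasing. Since $C_j$ is parallel to $K\cap N_j$, its minimum norm element $y_j$ is orthogonal to $K\cap N_j$. So is the vector $k_j=y_j-x\in K$, because $x\in K^\perp$. The definition of the cosine gives

$$\|x\|^2=\|y_j-k_j\|^2\ \ge\ \|y_j\|^2-2\alpha\|y_j\|\|k_j\|+\|k_j\|^2\ \ge\ (1-\alpha^2)\|y_j\|^2,\tag{3}$$

where the last step discards $(\alpha\|y_j\|-\|k_j\|)^2$. Thus the $y_j$ are bounded, and Lemma 2.1 gives a point $y\in\cap_jC_j$. Then $y\in N$ and $Py=x$. QED

This completes the proof of both main theorems. The rest of the paper concerns their consequences and the converse question. For these purposes, we record that estimate (3) can be reversed (compare the proof of Theorem 6 in [1]).

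**Lemma 2.4** *Let $M$ be a closed subspace of $H$ and let $0\le\alpha<1$. The following are equivalent, and they imply that $P(M)$ is closed:*

*(i) $c(K,M)\le\alpha$;*

*(ii) $(1-\alpha^2)\|y\|^2\le\|Py\|^2$ for every $y\in M$ orthogonal to $K\cap M$;*

*(iii) every $x\in P(M)$ has a preimage $u\in M$ with $(1-\alpha^2)\|u\|^2\le\|x\|^2$.*

**Proof** The computation (3), applied to $y$ and $y-Py$, shows that (i) implies (ii). Conversely, for $y$ as in (ii), that inequality says $\|y-Py\|\le\alpha\|y\|$. Hence

$$|\langle k,y\rangle|=|\langle k,y-Py\rangle|\le\alpha\|k\|\|y\|,\qquad\forall k\in K,$$

which gives (i).

A vector $y\in M$ is orthogonal to $K\cap M$ exactly when it is the minimum norm preimage of $Py$ in $M$. So (ii) and (iii) are equivalent.

Finally, by (ii), $P$ is bounded below on the complete space $M\cap(K\cap M)^\perp$. It maps this space onto $P(M)$, which is therefore closed. QED

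We can now deduce the convergence statement in the title of [5], together with a sharper form of Corollary 2.8 of that paper.

**Corollary 2.5** *(i) Suppose each $P(F_j)$ is closed and (1) holds. Then $P(F)$ is closed, and the minimum norm elements $\xi_j$ of the $P(F_j)$ converge to the minimum norm element $\xi^*$ of $P(F)$. The same is true for any equivalent Hilbert norm on $K^\perp$.*

*(ii) If $c(K,N_j)\le\alpha<1$ for all $j$, then the hypotheses of (i) hold, and $c(K,N)\le\alpha$.*

**Proof** (i) In the chosen norm, $\|\xi_j\|\le\|Pz\|$. Apply Lemma 2.1 to the $P(F_j)$, whose intersection is $P(F)$.

(ii) The hypotheses of (i) follow from Lemma 2.4 and Theorem 2.3. For $x\in P(N)$, passing to the limit in (3) gives a preimage $y\in N$ with $(1-\alpha^2)\|y\|^2\le\|x\|^2$. Lemma 2.4 then gives $c(K,N)\le\alpha$. QED

The converse of Theorem 2.3 is false, even when every $K+N_j$ is closed and passage to a subsequence is allowed.

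**Example 2.6** Let $H$ have orthonormal basis $e_1,f_1,e_2,f_2,\ldots$, and let $K$ be the closed span of the $e_i$. Let $F_j=N_j$ be the closed span of $je_j+f_j$ together with all $e_i$ and $f_i$ for $i>j$. These subspaces decrease.

The image $P(N_j)$ is the closed span of $\{f_i:i\ge j\}$. Hence $K+N_j=P^{-1}(P(N_j))$ is closed, and both sides of (1) equal $\{0\}$. On the other hand, $K\cap N_j$ is the closed span of $\{e_i:i>j\}$. Testing the cosine on $e_j$ and $je_j+f_j$ gives

$$c(K,N_j)\ge \frac{j}{\sqrt{j^2+1}}\to1 .$$

The small angles in this example come from directions that disappear at the next stage. Removing such directions gives an exact criterion.

**Theorem 2.7** *Suppose each $K+N_j$ is closed, and let $W=\cap_j(K+N_j)$. Then $P(F)=\cap_jP(F_j)$ if and only if $\sup_j c(K,N_j\cap W)<1$.*

**Proof** Let $L=\cap_jP(N_j)$. Then $W=P^{-1}(L)$, and $L=W\cap K^\perp$ is closed. The closed subspaces $N_j\cap W$ decrease to $N$, and

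$$P(N_j\cap W)=P(N_j)\cap L=L,\qquad\forall j.$$

If the supremum is less than 1, then Theorem 2.3, applied to these subspaces, gives $P(N)=L$. This is (2).

Conversely, suppose $P(N)=L$. Then $P:N\to L$ is a bounded linear surjection of Banach spaces. By the open mapping theorem, there is $\beta\ge1$ such that every $x\in L$ has a preimage in $N$ of norm at most $\beta\|x\|$. This preimage lies in every $N_j\cap W$. By Lemma 2.4, $c(K,N_j\cap W)\le\sqrt{1-\beta^{-2}}$ for all $j$. QED

For section 3, we need a form of Theorem 2.3 in which the cosines are computed in smaller spaces.

**Corollary 2.8** *Suppose that, for each $j$, there are closed subspaces $H_j\subseteq H$, $K_j\subseteq H_j$, $M_j\subseteq H_j$ and $V_j\subseteq H_j^\perp$ such that*

$$K=K_j\oplus V_j,\qquad N_j=M_j\oplus H_j^\perp .$$

*Then $c(K,N_j)\le c(K_j,M_j)$. In particular, (1) holds if $\sup_jc(K_j,M_j)<1$.*

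**Proof** Let $k\in K$ and $y\in N_j$ be orthogonal to $K\cap N_j$, which contains both $V_j$ and $K_j\cap M_j$. Then $k\in K_j$. Write $y=m+h$, with $m\in M_j$ and $h\in H_j^\perp$. Both $k$ and $m$ are orthogonal to $K_j\cap M_j$, so

$$|\langle k,y\rangle|=|\langle k,m\rangle|\le c(K_j,M_j)\|k\|\|y\|.$$

The last assertion follows from Theorem 2.3. QED

**Remark 2.9** This corollary corresponds to Theorem 2.14 of [5]. The splitting of $K$ is not listed among the hypotheses there, although the proof uses it and the application satisfies it. It cannot be omitted.

To see this, take $H=\ell^2$, $v=(1/i)_{i\ge1}$ and $K=\{v\}^\perp$. Let $H_j$ be the span of the first $j$ coordinate vectors, and put $K_j=K\cap H_j$, $M_j=\{0\}$ and $F_j=H_j^\perp$. Then $\cup_jK_j$ is dense in $K$ (truncate a vector and correct its first coordinate), and $c(K_j,M_j)=0$. Yet $P(F)=\{0\}$, while $P(F_j)=\mathbb Rv$ for every $j$.

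## 3 An Application

Let $A:H\to G$ be a bounded linear operator between real Hilbert spaces, and let $b\in A(H)$. Let $Q$ be a bounded, self-adjoint, positive semi-definite operator on $H$ with kernel $K$, and write $q(x)=\langle x,Qx\rangle$. As in [5], consider the problem

$$(\mathcal L)\qquad \min_{x\in F}q(x),\qquad F=\{x\in H:Ax=b\}.$$

• Assume that, for some $\gamma>0$, we have $q(\xi)\ge\gamma\|\xi\|^2$ for all $\xi\in K^\perp$.

• Assume that $H_j\subseteq H$ and $G_j\subseteq G$ are increasing finite dimensional subspaces with dense unions, that $Q(H_j)\subseteq H_j$, and that $E_jA=E_jAD_j$. Here $D_j$ and $E_j$ are the orthogonal projections onto $H_j$ and $G_j$.

The last identity follows from the relation $E_jA=AD_j$ used in [5]. The truncated problems are

$$(\Lambda_j)\qquad \min_{x\in F_j\cap H_j}q(x),\qquad F_j=\{x\in H:E_jAx=E_jb\}.$$

The $F_j$ decrease to $F$, and $D_j(F_j)\subseteq F_j$. Their parallel subspaces are $N_j=M_j\oplus H_j^\perp$, where $M_j=N_j\cap H_j$. Since $Q$ is self-adjoint and leaves $H_j$ invariant, it commutes with $D_j$. Hence $K=K_j\oplus(K\cap H_j^\perp)$, where $K_j=K\cap H_j$, and Corollary 2.8 applies.

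The subspace $K+N_j$ is closed, because it contains the closed subspace $H_j^\perp$ of finite codimension. So $P(N_j)=(K+N_j)\cap K^\perp$ and its translate $P(F_j)$ are closed as well.

Now $q(x)=q(Px)$, and $\sqrt q$ is an equivalent Hilbert norm on $K^\perp$. Thus $q$ has a unique minimizer $\xi_j$ on $P(F_j)$, and its minimizers on $F_j$ form the non-empty closed affine space

$$F_j^*=F_j\cap P^{-1}(\xi_j).$$

Since $q(x)=q(D_jx)+q(x-D_jx)$, the projection $D_j$ maps $F_j^*$ into itself. The minimum norm element $w_j$ of $F_j^*$ therefore lies in $H_j$. It follows that the optimal set of $(\Lambda_j)$ is $F_j^*\cap H_j$, and that $w_j$ is the minimum norm optimal solution of $(\Lambda_j)$.

The first part of the next result is Theorem 3.2 of [5]. The second part supplies a convergent selection.

**Theorem 3.1** *Under the assumptions of this section, suppose that (i) $K+N=\cap_j(K+N_j)$, or (ii) $\limsup_j c(K_j,M_j)<1$. Then (1) holds, $K+N$ is closed, and the $\xi_j$ converge to the unique minimizer $\xi^*$ of $q$ on $P(F)$. The optimal set of $(\mathcal L)$ is the non-empty set*

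$$F^*=F\cap P^{-1}(\xi^*).$$

*Under (ii), moreover, the $w_j$ converge in norm to the minimum norm optimal solution $w$ of $(\mathcal L)$.*

**Proof** In case (i), equation (1) follows from Theorem 2.2. In case (ii), we may discard finitely many indices, since this changes none of the intersections. Corollary 2.8 then gives $c(K,N_j)\le\alpha$ for some $\alpha<1$ and all $j$, and (1) follows from Theorem 2.3.

By Corollary 2.5(i), with the norm $\sqrt q$, the set $P(F)$ is closed and $\xi_j\to\xi^*$. Hence $K+N=P^{-1}(P(N))$ is closed. The description of $F^*$ follows from $q(x)=q(Px)$.

Now assume (ii), and let $u_j$ be the minimum norm element of $F_j\cap P^{-1}(\xi^*)$. These affine spaces decrease to $F^*$, so $\|u_j\|\le\|w\|$, and $u_j\to w$ by Lemma 2.1. Both $u_j$ and $w_j$ lie in $F_j$ and are orthogonal to $K\cap N_j$. Lemma 2.4(ii), applied to $w_j-u_j\in N_j$, gives

$$\|w_j-u_j\|\le\frac{\|\xi_j-\xi^*\|}{\sqrt{1-\alpha^2}}\to0 .$$

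Thus $w_j\to w$. QED
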